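\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Time Series Information in a Single Cross-Section:\\ Limit Theory and Efficiency Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much one cross-section reveals about the stochastic process of an aggregate shock. In any stable linear economy that does not aggregate exactly, a cross-section of size $n$ has the statistical value of a time series whose length $m_n(\lambda)$ depends on the frequency $\lambda$ and grows without bound. The cross-section reproduces the partial sums of the unobserved shocks for $m_n(0)$ periods, and this horizon is sharp. It supports pivotal inference for mixingale shocks without any time series data. For Gaussian shocks the efficiency bound is Whittle's formula with the sample size $\tau$ replaced by $\tau+m_n(\lambda)$. Under a regularity condition, $m_n(\lambda)/\log n$ converges to a limit that depends only on the spectrum of the micro dynamics and is explicit for heterogeneous autoregressions.

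\medskip
Keywords: aggregate shocks, data combination, stable convergence, efficiency bound, external validity
\end{abstract}

\section{Introduction}

Agents who face aggregate shocks make decisions that depend on the law of those shocks. An econometrician who wants to recover structural parameters from these decisions has to learn that law. Andrews (2005) shows that a common shock does not average out in a random sample. Hahn, Kuersteiner and Mazzocco (2016, 2020, 2022) therefore propose to supplement the cross-section with a long aggregate time series. In the last of these papers (henceforth HKM) they prove joint stable convergence of the two sample averages when the shock is a stationary mixingale, and they apply the result to the external validity problem of Rosenzweig and Udry (2020).

The premise of this program is that the aggregate process cannot be learned from a cross-section. The premise is correct in the model of HKM, where an outcome depends on finitely many shocks. However, agents carry capital, wealth and habits from one period to the next, and they adjust at different speeds. Fast adjusters reflect recent conditions, while slow adjusters reflect a long average of past conditions. One cross-section thus holds a record of aggregate history. This raises the question of whether the time series is needed at all and, more precisely, of how many time series observations a cross-section can replace.

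This paper answers the question for stable linear economies with one aggregate shock. The answer is a function $m_n(\lambda)$ of the frequency, which we call the horizon. From the cross-section we construct a synthetic time series of length $m_n(0)$ whose partial sums track those of the unobserved shocks, and we show that no statistic can do this over a window that is longer by a fixed fraction (Theorem \ref{T1}). The joint limit theorem of HKM then holds with $\tau+m_n(0)$ in place of the time series length $\tau$, even when $\tau=0$ (Theorem \ref{T2}). For Gaussian shocks we obtain the efficiency bound for all parameters of the aggregate process, together with efficient estimators of the mean and of spectral averages (Theorem \ref{T3}). Finally we find the limit of $m_n(\lambda)/\log n$ (Theorem \ref{T4}). If autoregressive coefficients are spread over $[0,0.95]$, for example, a cross-section is worth about $6.2\log n$ periods for the long run mean and $0.16\log n$ periods at the highest frequency. The time series is therefore not necessary for consistency, but replacing it requires a cross-section that is exponentially large in its length.

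The results differ in their object from earlier work on heterogeneous dynamics. Granger (1980) and Pesaran and Chudik (2014) derive properties of aggregates from micro heterogeneity. Mavroeidis, Sasaki and Welch (2015) and Pesaran and Yang (2024) estimate that heterogeneity from short panels. Liu and Plagborg-M{\o}ller (2023) combine micro data with macro time series in a likelihood, and Ablay, Xu and Wang (2026) ask when $n$ improves estimated responses in long panels. The idea that the state of a linear system stores its past inputs, in an amount limited by noise, is due to the literature on the memory of recurrent networks; see Jaeger (2002), Ganguli, Huh and Sompolinsky (2008), Hermans and Schrauwen (2010) and Ballarin, Grigoryeva and Ortega (2024). The frequency average of our horizon is a counterpart of their total memory capacity. Its growth rate reflects the known link between singular values and condenser capacity (Widom, 1966; Fisher and Micchelli, 1980; Beckermann and Townsend, 2017). To our knowledge these papers contain neither limit theory nor efficiency bounds for the law of the input. Such results require the singular vectors as well as the singular values.

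Our proofs also differ from those of HKM. The cross-section now depends on the entire past, so that conditioning on finitely many shocks does not separate it from the time series. We use instead the fact that delaying all shocks by one period is the same as applying the micro dynamics once. This forces the singular values of the map from shocks to the state to be geometrically separated, so that the cross-section measures a definite number of linear filters of the past almost exactly and the others hardly at all. The same identity shows that these filters span an almost shift invariant space. We can then adapt the approach to Szeg\H{o}'s theorem in Arveson (1994) and the likelihood expansion of Davies (1973). The lower bound in Theorem \ref{T4} uses a computation related to the local Dirichlet integral of Richter and Sundberg (1991).

\section{Model and Motivating Example\label{Model}}

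The aggregate variable is $z_s=\phi+\nu_s$, $s\in\mathbb{Z}$. The state of the economy takes values in a real separable Hilbert space $\mathcal{H}$ and satisfies
\begin{equation}
X_s=\Lambda X_{s-1}+bz_s=\sum_{k\geq0}\Lambda^kb\,z_{s-k}.\label{state}
\end{equation}
First order solutions of heterogeneous agent models, as in Reiter (2009), have this form.

\begin{condition}\label{C1}
i) $\Lambda$ is a bounded operator with spectral radius less than one, and the vectors $b,\Lambda b,\Lambda^2b,\ldots$ are linearly independent.\newline
ii) $E[\nu_s]=0$ and $E[(\sum_sc_s\nu_s)^2]\leq K\sum_sc_s^2$ for all finite sequences $(c_s)$.
\end{condition}

Part ii) holds for stationary shocks with absolutely summable autocovariances, and it also allows nonstationary shocks. Linear independence says that the economy does not aggregate exactly. If it fails, $X_0$ is a finite dimensional linear function of the shocks. For Gaussian shocks with positive spectral densities its possible laws are then mutually absolutely continuous, and no cross-section estimates their parameters consistently.

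We observe a time series $z_1,\ldots,z_\tau$ and a cross-section $y_1,\ldots,y_n$ collected at a date $t\in\{0,\ldots,\tau\}$. Both $\tau$ and $t$ may vary with $n$. The timing of HKM is $t=1$, a historical time series corresponds to $t=\tau$, and $\tau=0$ means that there is no time series. Let $\mathcal{A}$ be the sigma-field generated by all the $z_s$.

\begin{condition}\label{C2}
Conditional on $\mathcal{A}$, the $y_i$ are iid with law $P_{X_t}$, where $\{P_x:x\in\mathcal{H}\}$ is a Markov kernel with the following properties.\newline
i) The Hellinger distance between $P_x$ and $P_{x'}$ is at most $K\|x-x'\|$.\newline
ii) For each unit vector $u\in\mathcal{H}$ there is a known function $q_u$ with $E[q_u(y_i)|\mathcal{A}]=\langle u,X_t\rangle$ and $E[\operatorname{Var}(q_u(y_i)|\mathcal{A})]\leq K$.
\end{condition}

The condition says that linear functionals of the state can be estimated at rate $\sqrt{n}$, and no faster. Fix $r<1$ larger than the spectral radius. The norm $(\sum_kr^{-2k}\|\Lambda^kx\|^2)^{1/2}$ is an equivalent Hilbert norm in which $\|\Lambda\|\leq r$, and both conditions are preserved under a change to this norm. We therefore assume $\|\Lambda\|\leq r$ throughout.

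The leading example is the heterogeneous autoregression
\begin{equation}
x_{i,s}=\rho_ix_{i,s-1}+z_s+\varepsilon_{i,s},\qquad y_i=(\rho_i,x_{i,t}).\label{AR}
\end{equation}
Here $\rho_i$ is determined by observed characteristics. It is iid with a law $\mu$ on $[\rho_L,\rho_U]\subset(-1,1)$ whose density is bounded away from zero. The errors are iid with mean zero, finite variance and finite Fisher information for location. The coefficients, errors and aggregate shocks are mutually independent. Conditions \ref{C1}(i) and \ref{C2} hold with $\mathcal{H}=L_2(\mu)$, $\Lambda$ equal to multiplication by $\rho$, $b=1$ and $q_u(y_i)=u(\rho_i)x_{i,t}$.

We treat the micro model $(\Lambda,b,P)$ as a known reduced form that does not vary with the parameters of $z_s$. Section \ref{SE} allows $(\Lambda,b)$ to be estimated. This is the situation in which HKM call for a time series: the micro data determine a reduced form, but the structural parameters cannot be recovered from it without the law of $z_s$.

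To see what is at stake, consider the example of HKM. An experiment at date $1$ delivers a $\sqrt{n}$-consistent estimator $\hat\pi_1$ of the treatment effect $\pi_1=\beta/(1+(z_1-\phi)^2)$. Predicting the effect at other dates requires $\beta$, and hence $\phi$. In other words, the investigator has to know whether the experiment took place in normal times. HKM estimate $\phi$ by a long time series average. Suppose instead that only $z_1$ is observed, and that the survey also records a persistent variable that follows (\ref{AR}). We will show that this is enough to estimate $\beta$ and to form a valid confidence interval.

\section{Limit Theory}

We identify a sequence $g=(g_0,g_1,\ldots)$ with the power series $g(\omega)=\sum_kg_k\omega^k$, and write $\|g\|$ for its $\ell_2$ norm. Define $Cg=\Lambda^tg(\Lambda)b$. Then
\[
X_t=X^o+C(z_0,z_{-1},\ldots),\qquad X^o=\sum_{k<t}\Lambda^kb\,z_{t-k},
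\]
where $X^o$ is observed. On $\ell_2$ the operator $C$ is compact and has infinite rank. Write its singular value decomposition as $C\psi_j=\sigma_ju_j$, with $\sigma_1\geq\sigma_2\geq\cdots>0$ and orthonormal systems $\psi_j\in\ell_2$ and $u_j\in\mathcal{H}$. The coefficients $\psi_{j,k}=\sigma_j^{-1}\langle u_j,\Lambda^{t+k}b\rangle$ decay geometrically in $k$, and
\[
X_t=X^o+\sum_{j\geq1}\sigma_j\chi_ju_j,\qquad\chi_j=\sum_{k\geq0}\psi_{j,k}z_{-k}.
\]
The filter $\chi_j$ stands out from the sampling error when $n\sigma_j^2\geq1$. Let $d_n$ be the number of such filters. The \emph{horizon} and the effective sample size at frequency $\lambda$ are
\begin{equation}
m_n(\lambda)=\sum_{j\leq d_n}|\psi_j(e^{i\lambda})|^2,\qquad N_n(\lambda)=\tau+m_n(\lambda).\label{horizon}
\end{equation}
The average of $N_n(\lambda)$ over frequencies is $\bar N_n=\tau+d_n$. If each $\chi_j$ were a single lagged shock, $m_n(\lambda)$ would simply count the shocks that can be recovered. In general every filter mixes all lags.

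Below, $c$ denotes a generic constant that does not depend on $n$, $\tau$, $t$ or on any running index.

\begin{lemma}\label{L1}
Assume Condition \ref{C1}(i).\newline
i) $\sigma_{j+1}\leq r\sigma_j$ for all $j$.\newline
ii) $\frac{1-r}{1+r}\leq|\psi_j(e^{i\lambda})|^2\leq\frac{1+r}{1-r}$, and the first two derivatives of $|\psi_j(e^{i\lambda})|^2$ in $\lambda$ are bounded by $c$.\newline
iii) Let $e_\lambda=(e^{-ik\lambda})_{k\geq0}$. With the infimum taken over complex $g\in\ell_2$,
\begin{equation}
\Big|m_n(\lambda)-\inf_g\big\{\|g\|^2+n\|C(e_\lambda-g)\|^2\big\}\Big|\leq c.\label{var}
\end{equation}
\end{lemma}

\begin{proof}
See Appendix.
\end{proof}

It follows that $m_n(\lambda)$ is of the same order as $d_n$ at all frequencies. We always have $d_n=O(\log n)$, and $d_n\rightarrow\infty$ when $t$ is fixed. Multiplying $n$ by $L\geq2$ changes the horizon by at most $c\log L$. By (\ref{var}), the choice among equivalent norms therefore affects it only by a bounded amount.

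\subsection{A Synthetic Time Series}

The natural estimator of $\chi_j$ is
\[
\hat\chi_j=\sigma_j^{-1}\Big(\frac1n\sum_{i=1}^nq_{u_j}(y_i)-\langle u_j,X^o\rangle\Big).
\]
Let $M_d=\sum_{j\leq d}\psi_j(1)^2$, and let $d(\ell)$ be the smallest $d$ with $M_d\geq\ell$. For integers $1\leq\ell\leq m_n(0)$ define
\[
\hat S_\ell=\frac{\ell}{M_{d(\ell)}}\sum_{j\leq d(\ell)}\psi_j(1)\hat\chi_j .
\]
The next theorem compares this cross-sectional statistic with the unobserved partial sum $S_\ell=z_0+z_{-1}+\cdots+z_{1-\ell}$, whose random fluctuations are of order $\sqrt{\ell}$.

\begin{theorem}\label{T1}
Assume Conditions \ref{C1} and \ref{C2}.\newline
i) $E[(\hat S_\ell-S_\ell)^2]\leq c\sqrt{\ell}$ for all integers $1\leq\ell\leq m_n(0)$.\newline
ii) Let the $z_s$ be iid $N(0,1)$. If $\ell=\ell_n\rightarrow\infty$ and $\limsup m_n(0)/\ell<1$, then no statistic $\tilde S_n$ based on the two samples satisfies $\tilde S_n-S_\ell=o_p(\sqrt{\ell})$.
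\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

Set $\hat S_0=0$ and $\hat z_{1-\ell}=\hat S_\ell-\hat S_{\ell-1}$, and put $\hat z_s=z_s$ for $1\leq s\leq\tau$. This defines a synthetic time series of length $\lfloor N_n(0)\rfloor$. Its individual entries need not be close to the shocks, but its sums over long windows are. We denote its sample mean by $\hat\phi$.

\subsection{Joint Stable Convergence}

We use the time series condition of HKM, in its ergodic form.

\begin{condition}\label{C3}
The sequence $\nu_s$ is strictly stationary, ergodic and adapted to a stationary filtration $\mathcal{M}_s$. For $Z_\ell=\ell^{-1/2}\sum_{s=1}^\ell\nu_s$ and a constant $\eta>0$, the sequence $Z_\ell^2$ is uniformly integrable, $\|E[Z_\ell|\mathcal{M}_0]\|_1\rightarrow0$ and $\|E[Z_\ell^2|\mathcal{M}_0]-\eta\|_1\rightarrow0$.
\end{condition}

Under this condition, Theorem 1 of Dedecker and Merlev\`ede (2002) gives
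\begin{equation}
\big\|E[e^{ivZ_\ell}|\mathcal{M}_0]-e^{-\eta v^2/2}\big\|_1\rightarrow0\quad\text{for all real }v.\label{DM}
\end{equation}
HKM list low level mixingale conditions that are sufficient. Let $q$ be any function with $E[q(y_i)^2]<\infty$, and define
\[
Y_n=\frac{1}{\sqrt n}\sum_{i=1}^n\big(q(y_i)-E[q(y_i)|\mathcal{A}]\big),\qquad\Omega_y=\operatorname{Var}(q(y_i)|\mathcal{A}).
\]

\begin{theorem}\label{T2}
Assume Conditions \ref{C1}--\ref{C3}. Let $t$ be fixed and let $\tau\geq t$ vary with $n$ in any way. Then
\[
\big(\sqrt{N_n(0)}(\hat\phi-\phi),\,Y_n\big)\rightarrow_d\big(\sqrt\eta\,\xi_\nu,\,\sqrt{\Omega_y}\,\xi_y\big)\quad(\mathcal{A}\text{-stably})
\]
as $n\rightarrow\infty$, where $(\xi_\nu,\xi_y)$ is standard Gaussian and independent of $\mathcal{A}$.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

When $\tau=0$, both components are computed from one cross-section, and the first nevertheless has the long run variance of a time series average.

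\subsection{Efficiency Bounds}

We now ask what can be learned about all features of the aggregate process, using any estimator.

\begin{condition}\label{C4}
The sequence $\nu_s$ is stationary and Gaussian with $E[\nu_0\nu_k]=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\lambda}f_\theta(\lambda)d\lambda$. The parameter $\theta$ ranges over an open subset of $\mathbb{R}^p$, each $f_\theta$ is continuous and positive, and $\theta\mapsto f_\theta$ is differentiable in the supremum norm.
\end{condition}

Let $\vartheta=(\phi,\theta)$, and let $\mathbb{P}_{n,\vartheta}$ be the joint law of the two samples. Write $f$ and $\dot f$ for $f_\theta$ and its gradient at the true value. Define the block diagonal matrix
\begin{equation}
J_n=\operatorname{diag}\left(\frac{N_n(0)}{f(0)},\ \frac1{4\pi}\int_{-\pi}^\pi\frac{\dot f(\lambda)\dot f(\lambda)'}{f(\lambda)^2}N_n(\lambda)\,d\lambda\right)\label{J}
\end{equation}
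and the periodogram
\[
\hat f(\lambda)=\frac1{N_n(\lambda)}\Big|\sum_{s=1}^\tau(z_s-\hat\phi)e^{-is\lambda}+\sum_{j\leq d_n}\big(\hat\chi_j-\hat\phi\psi_j(1)\big)\psi_j(e^{i\lambda})\Big|^2 .
\]

\begin{theorem}\label{T3}
Assume Conditions \ref{C1}, \ref{C2} and \ref{C4}, and let $\bar N_n\rightarrow\infty$.\newline
i) There are random vectors $\Delta_n$ such that, for every bounded sequence $h_n$,
\[
\log\frac{d\mathbb{P}_{n,\vartheta+h_n/\sqrt{\bar N_n}}}{d\mathbb{P}_{n,\vartheta}}=h_n'\Delta_n-\frac{h_n'J_nh_n}{2\bar N_n}+o_p(1)
\]
under $\mathbb{P}_{n,\vartheta}$. Moreover $\Delta_n\rightarrow_dN(0,J)$ along every subsequence on which $J_n/\bar N_n\rightarrow J$.\newline
ii) The estimator $\hat\phi$ is asymptotically normal with mean $\phi$ and variance $f(0)/N_n(0)$. If $g\neq0$ is even, periodic and twice continuously differentiable, then $\frac1{2\pi}\int g\hat f\,d\lambda$ is asymptotically normal with mean $\frac1{2\pi}\int gf\,d\lambda$ and variance
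\[
\frac1\pi\int_{-\pi}^\pi\frac{g(\lambda)^2f(\lambda)^2}{N_n(\lambda)}\,d\lambda .
\]
Both estimators are efficient in the model in which $\phi$ and $f$ are unrestricted.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

Part i) is local asymptotic normality. By the convolution and local asymptotic minimax theorems (van der Vaart, 1998, Chapter 8), $J_n^{-1}$ is the efficiency bound whenever the limits $J$ are nonsingular. For $N_n(\lambda)\equiv\tau$, formula (\ref{J}) is Whittle's information for a time series of length $\tau$. The cross-section thus adds exactly $m_n(\lambda)$ observations at frequency $\lambda$. The choice $g(\lambda)=\cos k\lambda$ shows that every autocovariance of the shock can be estimated efficiently from one cross-section.

\subsection{The Length of the Horizon}

It remains to evaluate $m_n(\lambda)$. Let $\mathcal{E}$ be the spectrum of $\Lambda$, a compact subset of the open unit disc $\mathbb{D}$. For $\kappa\geq0$, call a function $U$ \emph{admissible} if it is nonnegative and superharmonic on $\mathbb{D}$ and satisfies $U(\omega)\geq\frac12+\kappa\log|\omega|$ on $\mathcal{E}$. The last term is omitted when $\kappa=0$. Define
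\begin{equation}
w_\kappa(\lambda)=\inf_{U\text{ admissible}}\ \liminf_{x\uparrow1}\frac{U(xe^{i\lambda})}{1-x}.\label{w}
\end{equation}
For $\kappa=0$ this is half the charge density induced on the grounded unit circle when $\mathcal{E}$ is held at potential one. The next condition requires the shock to excite the whole spectrum.

\begin{condition}\label{C5}
For every $\epsilon>0$ there is a constant $K_\epsilon$ such that $\max_{\mathcal{E}}|p|\leq K_\epsilon e^{\epsilon\deg p}\|p(\Lambda)b\|$ for all complex polynomials $p$.
\end{condition}

It holds in model (\ref{AR}) by Nikolskii's inequality, $\max|p|\leq c(1+\deg p)\|p\|_{L_2}$ on an interval.

\begin{theorem}\label{T4}
Assume Condition \ref{C1}(i) and $t/\log n\rightarrow\kappa<\infty$. Then $\limsup m_n(\lambda)/\log n\leq w_\kappa(\lambda)$. If Condition \ref{C5} also holds, then
\[
m_n(\lambda)/\log n\rightarrow w_\kappa(\lambda)\quad\text{uniformly in }\lambda .
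\]
For $\mathcal{E}=[\rho_L,\rho_U]$,
\begin{equation}
w_0(\lambda)=\frac{(1-\rho_L)(1+\rho_U)}{4\,\mathsf{K}(k)\,|1-\rho_Le^{i\lambda}|\,|1-\rho_Ue^{i\lambda}|},\qquad k=\frac{(1+\rho_L)(1-\rho_U)}{(1-\rho_L)(1+\rho_U)},\label{explicit}
\end{equation}
where $\mathsf{K}(k)=\int_0^1((1-x^2)(1-k^2x^2))^{-1/2}dx$.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

To first order, only the range of adjustment speeds matters. Their density, the variance of the idiosyncratic errors and the sampling scheme do not. For $[\rho_L,\rho_U]=[0,0.95]$, formula (\ref{explicit}) gives $w_0(0)\approx6.2$ and $w_0(\pi)\approx0.16$. With $n=10^6$ the leading terms are about 86 and 2 periods. The information in a cross-section is then concentrated at low frequencies. As $\rho_U\uparrow1$, $w_0(0)$ is asymptotic to $1/(\pi(1-\rho_U))$.

The case $\kappa>0$ describes a historical time series that covers part of what the cross-section remembers. Since $\sigma_1\leq cr^t$, we have $d_n=0$ once $t\geq\log n/(2\log(1/r))+c$. Theorem \ref{T3} then shows that nothing is lost by estimating the aggregate parameters from the time series alone. In this regime the two-step procedure of HKM remains justified in dynamic economies.

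\subsection{Extension to Short Panels and Other Economies}

The results for (\ref{AR}) do not rely on the absence of fixed effects. Add an arbitrary intercept $\alpha_i$ to the equation, and suppose that dates $0$ and $1$ are sampled and that $z_1$ is observed. Then
\[
x_{i,1}-x_{i,0}-z_1=(\rho_i-1)\sum_{k\geq0}\rho_i^kz_{-k}+\text{idiosyncratic error}.
\]
This is a cross-section from the economy $(\Lambda,(\Lambda-I)b)$, and all conditions continue to hold. Because $\Lambda-I$ is invertible, (\ref{var}) shows that the horizon changes by a bounded amount.

Nonlinear dynamics cannot improve on the logarithmic order. Suppose that the $y_i$ are conditionally iid, and that their laws under two histories are within Hellinger distance $K\sum_kr^k|z_{-k}-z_{-k}'|$. Setting all shocks at lags $\ell$ and above to zero changes the law of the sample by at most $c\sqrt n\,r^\ell$ in total variation. The cross-section can therefore be simulated, with error $cr^k$, from a time series of length $\lceil\log n/(2\log(1/r))\rceil+k$.

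Stability, on the other hand, is essential. Suppose that in (\ref{AR}) we allow $0\leq\rho_i<1$ with $P(1-\rho_i\leq x)\geq x^\delta/c$ for small $x$. For the most persistent unit in the sample, $(1-\rho_i)x_{i,t}$ has mean $\phi$ and variance at most $c(1-\rho_i)=O_p(n^{-1/\delta})$, given the coefficients. The mean is then estimable at a polynomial rate.

\section{Standard Errors\label{SE}}

We return to the example of Section \ref{Model} under Conditions \ref{C1}--\ref{C3}. Let $\hat\beta=\hat\pi_1(1+(z_1-\hat\phi)^2)$, $t=1$ and $\tau=o(n)$. The error in $\hat\pi_1$ is negligible, and Theorem \ref{T2} gives
\[
\sqrt{N_n(0)}(\hat\beta-\beta)\rightarrow_d-2\pi_1\nu_1\sqrt\eta\,\xi_\nu\quad(\mathcal{A}\text{-stably}).
\]
In model (\ref{AR}) with only $z_1$ observed, $N_n(0)$ may be replaced by $w_0(0)\log n$. The limit is mixed Gaussian, as in HKM.

Feasible inference needs no estimate of $\eta$ if we follow Ibragimov and M\"uller (2010). Divide the synthetic series into a fixed number $B\geq2$ of consecutive blocks of equal length, dropping fewer than $B$ entries. Let $\hat s^2$ be the sample variance of the block means. The proof of Theorem \ref{T2} shows that the normalized block means converge stably to independent $N(0,\eta)$ variables. Hence $\sqrt B(\hat\phi-\phi)/\hat s$ converges stably to a Student variable with $B-1$ degrees of freedom that is independent of $\mathcal{A}$. If $\pi_1\nu_1\neq0$ almost surely, the interval
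\[
\hat\beta\pm t_{B-1,1-\alpha/2}\,2|\hat\pi_1(z_1-\hat\phi)|\,\hat s/\sqrt B
\]
has asymptotic coverage $1-\alpha$.

The micro dynamics may be estimated. Suppose that $(\Lambda,b)$ is a Lipschitz function of a finite dimensional parameter $\gamma$, that Condition \ref{C1}(i) and $\|\Lambda\|\leq r$ hold near the true value, and that the $q_u$ do not depend on $\gamma$. Let $\hat\gamma$ be $\sqrt n$-consistent, for instance from a short panel, and round it to a grid of mesh $n^{-1/2}$. With probability close to one it takes a bounded number of values, so it suffices to consider deterministic $\gamma_n=\gamma+O(n^{-1/2})$.

The state computed at $\gamma_n$ differs from the true state by $O(n^{-1/2})$ in $L_2$. This is the order of the sampling error, so Lemma \ref{L2}(i) below and Theorem \ref{T1}(i) hold with everything computed at $\gamma_n$. Next insert the minimizer in (\ref{var}) for either economy into the criterion of the other, with $n$ divided by two plus the horizon of the first. This shows that the two horizons at $\lambda=0$ differ by $O(\log(2+m_n(0)))$. Consequently $\hat\phi$ and the block means change by $o_p(N_n(0)^{-1/2})$, and the interval remains valid.

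\section{Conclusions}

When agents adjust at a continuum of speeds, a cross-section is also a time series. Its length at frequency $\lambda$ is the horizon $m_n(\lambda)$, which is asymptotic to $w_0(\lambda)\log n$ in regular economies. This length governs the reconstruction of past shocks, the limiting distribution of estimators under mixingale dependence, and the Gaussian efficiency bound. Parameters that depend on the aggregate process can therefore be estimated without a time series, although convergence is slow.

The exact results assume one aggregate shock and a stable linear law of motion, and the efficiency bound assumes Gaussian shocks. Exact horizons for several shocks and for nonlinear economies remain open.

\appendix

\section{Proofs}

Let $S$ be the shift, $(Sg)(\omega)=\omega g(\omega)$, and let $\Pi_d$ be the projection on the span of $\psi_1,\ldots,\psi_d$. For every bounded sequence $g$,
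\begin{equation}
CSg=\Lambda Cg,\qquad\langle\psi_j,S^kg\rangle=\sigma_j^{-1}\langle u_j,\Lambda^kCg\rangle .\label{inter}
\end{equation}

\begin{proof}[Proof of Lemma \ref{L1}]
i) The operator $CS$ has the singular values of $C$ restricted to a subspace of codimension one. By the minimax principle, $\sigma_{j+1}(C)\leq\sigma_j(CS)=\sigma_j(\Lambda C)\leq r\sigma_j(C)$.

ii) By (\ref{inter}), $\langle\psi_j,S^k\psi_j\rangle=\langle u_j,\Lambda^ku_j\rangle$. Thus, with $\zeta=e^{i\lambda}$,
\[
|\psi_j(\zeta)|^2=1+2\sum_{k\geq1}\langle u_j,\Lambda^ku_j\rangle\cos k\lambda=\re\langle u_j,(I+\zeta\Lambda)(I-\zeta\Lambda)^{-1}u_j\rangle .
\]
The series gives the upper bound and the bounds on the derivatives. For $x=(I-\zeta\Lambda)^{-1}u_j$ the last expression equals $\|x\|^2-\|\Lambda x\|^2\geq(1-r^2)/(1+r)^2$.

iii) Minimizing separately over each coordinate $\langle\psi_j,g\rangle$ shows that the infimum equals $\sum_j|\psi_j(\zeta)|^2n\sigma_j^2/(1+n\sigma_j^2)$. This differs from $m_n(\lambda)$ by at most $c\sum_j\min\{n\sigma_j^2,(n\sigma_j^2)^{-1}\}$, which is bounded by i).
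\end{proof}

The next lemma reduces the cross-section to finitely many filters. For $D\geq d_n$, let the \emph{$D$-truncated model} be the one in which $X_t$ is replaced by $X^o+\sum_{j\leq D}\sigma_j\chi_ju_j$ in Condition \ref{C2}.

\begin{lemma}\label{L2}
Assume Conditions \ref{C1} and \ref{C2}.\newline
i) $\|\hat\chi_j-\chi_j\|_2\leq cr^{d_n-j}$ for $j\leq d_n$.\newline
ii) The joint laws of the shock path and the cross-section in the true and $D$-truncated models are within $cr^{D-d_n}$ in total variation.
\end{lemma}

\begin{proof}
By Condition \ref{C2}(ii), $E[(\hat\chi_j-\chi_j)^2]\leq K/(n\sigma_j^2)$, and $n\sigma_j^2\geq r^{-2(d_n-j)}$ by Lemma \ref{L1}(i). For ii), Condition \ref{C1}(ii) and Lemma \ref{L1}(ii) give $E[\chi_j^2]\leq c$. The mean squared distance between the two states is therefore at most $c\sum_{j>D}\sigma_j^2\leq cr^{2(D-d_n)}/n$. Given $\mathcal{A}$, the total variation distance between the two laws of the sample is at most $K\sqrt n$ times the distance between the states. Now take expectations.
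\end{proof}

Let $a_d=\sum_{j\leq d}\psi_j(1)\psi_j$, so that $a_d(1)=\|a_d\|^2=M_d$. Let $\one$ be the sequence of ones, and let $\one_\ell$ consist of $\ell$ ones followed by zeros. The following lemma shows that $a_d$ is close to a flat window.

\begin{lemma}\label{L3}
Under Condition \ref{C1}(i), $\|(I-S)a_d\|\leq c$ for all $d$, and $\|a_{d(\ell)}-\one_\ell\|^2\leq c\sqrt\ell$ for all $\ell\geq1$.
\end{lemma}

\begin{proof}
Put $\omega=e^{i\lambda}$ with $|\lambda|\leq\pi$, and $F_d(\omega)=1-(1-\omega)a_d(\omega)$. All $O(\cdot)$ terms are uniform in $d$, $j$ and $t$.

\emph{Step 1: the modulus of $F_d$.} Let $c_k=\langle a_d,S^k(\one-a_d)\rangle$. Since $C(\one-a_d)=\sum_{j>d}\sigma_j\psi_j(1)u_j$ has norm at most $c\sigma_{d+1}$, (\ref{inter}) and Lemma \ref{L1} give
\[
|c_k|\leq cr^k\sum_{j\leq d}\sigma_{d+1}/\sigma_j\leq cr^k .
\]
On the other hand $c_k=\sum_{l\geq k}a_{d,l}-\sum_la_{d,l+k}a_{d,l}$. Using $2\re(1-\omega)^{-1}=1$ for $\omega\neq1$, we find
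\[
\sum_{k\in\mathbb{Z}}c_{|k|}\omega^k=2\re\frac{M_d-\omega a_d(\omega)}{1-\omega}-M_d-|a_d(\omega)|^2=-2\re\frac{\omega a_d(\omega)}{1-\omega}-|a_d(\omega)|^2 .
\]
Multiplied by $|1-\omega|^2$, the right side becomes $1-|F_d(\omega)|^2$. Hence
\begin{equation}
|F_d(\omega)|^2=1+O(\lambda^2).\label{mod}
\end{equation}
In particular $F_d$ is uniformly bounded, which proves the first claim.

\emph{Step 2: the phase of $F_d$.} Take $|\lambda|\leq\lambda_0$, where $\lambda_0$ is a small constant. With $F_0=1$ we can write
\[
F_j=F_{j-1}\big(1+(\omega-1)Q_j\big),\qquad Q_j(\omega)=\psi_j(1)\psi_j(\omega)/F_{j-1}(\omega).
\]
By (\ref{mod}) and Lemma \ref{L1}(ii), $|Q_j|=\psi_j(1)^2+O(|\lambda|)$. Comparing $|F_j|^2$ with $|F_{j-1}|^2$ gives $1-2\lambda\operatorname{Im}Q_j=1+O(\lambda^2)$, so that $\operatorname{Im}Q_j=O(|\lambda|)$. It follows that $\re Q_j=\pm\psi_j(1)^2+O(|\lambda|)$, which does not vanish if $\lambda_0$ is small enough. Because $Q_j$ is continuous and $Q_j(1)=\psi_j(1)^2$, the sign is positive. Therefore
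\[
F_j=e^{i\lambda\psi_j(1)^2}F_{j-1}+O(\lambda^2),
\]
and iterating gives $|F_d-e^{i\lambda M_d}|\leq cd\lambda^2$. The same bound holds for $|\lambda|>\lambda_0$ because $F_d$ is bounded.

\emph{Step 3.} For $d=d(\ell)$, Lemma \ref{L1}(ii) gives $0\leq M_d-\ell\leq c$ and $d\leq c\ell$. Since $a_d(\omega)-\one_\ell(\omega)=(\omega^\ell-F_d(\omega))/(1-\omega)$, Parseval's identity yields
\[
\|a_d-\one_\ell\|^2\leq c\int_0^\pi\min\{\lambda^{-2},1+\ell^2\lambda^2\}\,d\lambda\leq c\sqrt\ell .
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
i) Let $d=d(\ell)$, so that $d\leq d_n$. Because $a_d(1)=M_d$, the terms in $\phi$ cancel and
\[
\hat S_\ell-S_\ell=\sum_{k\geq0}\Big(\frac{\ell}{M_d}a_d-\one_\ell\Big)_k\nu_{-k}+\frac{\ell}{M_d}\sum_{j\leq d}\psi_j(1)(\hat\chi_j-\chi_j).
\]
We have $\|(1-\ell/M_d)a_d\|\leq c$. By Lemma \ref{L3} and Condition \ref{C1}(ii), the first term has second moment at most $c\sqrt\ell$. By Lemma \ref{L2}(i), the second is bounded in $L_2$.

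ii) By Lemma \ref{L2}(ii) we may work in the $D$-truncated model with $D=d_n+\lfloor\sqrt\ell\rfloor$. Given the data and $\chi_1,\ldots,\chi_D$, the sum $S_\ell$ is then Gaussian with variance $\ell-\|\Pi_D\one_\ell\|^2$. By Lemma \ref{L3},
\[
\|\Pi_D\one_\ell\|\leq\|\Pi_Da_{d(\ell)}\|+c\ell^{1/4}\leq(m_n(0)+c\sqrt\ell)^{1/2}+c\ell^{1/4}.
\]
The conditional variance is thus at least a fixed positive multiple of $\ell$ for large $n$, which rules out an error of order $o_p(\sqrt\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $t$ is fixed, $N_n(0)\rightarrow\infty$. Let $R_n$ be the vector of the $B$ block sums of $\nu_s$ over the dates of the synthetic series, each divided by the square root of the block length. Here $B\geq1$ is fixed. By Theorem \ref{T1}(i), the same vector computed from $\hat z_s-\phi$ equals $R_n+o_p(1)$. For $B=1$ this gives $\sqrt{N_n(0)}(\hat\phi-\phi)=R_n+o_p(1)$. Apply stationarity and (\ref{DM}) to the last block, and then to each earlier block in turn. This shows that $R_n\rightarrow_dN(0,\eta I_B)$.

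Stability follows by an argument of Eagleson (1976). Let $G$ be a bounded function of the shock path, and let $G_j$ be the same function of the path shifted by $j$ periods. A fixed shift changes $R_n$ by $o_p(1)$. By stationarity, for each fixed $L$,
\[
E[Ge^{iv'R_n}]=E\Big[\frac1L\sum_{j=1}^LG_j\,e^{iv'R_n}\Big]+o(1).
\]
Letting $n\rightarrow\infty$ and then $L\rightarrow\infty$, the ergodic theorem gives $E[Ge^{iv'R_n}]\rightarrow E[G]e^{-\eta|v|^2/2}$.

Finally, the Lindeberg--L\'evy theorem applied conditionally on $\mathcal{A}$ gives $E[e^{ixY_n}|\mathcal{A}]\rightarrow e^{-x^2\Omega_y/2}$ almost surely. Because $R_n$ is $\mathcal{A}$-measurable, dominated convergence and the preceding limit imply
\[
E[Ge^{iv'R_n+ixY_n}]=E[Ge^{-x^2\Omega_y/2}e^{iv'R_n}]+o(1)\rightarrow E[Ge^{-x^2\Omega_y/2}]\,e^{-\eta|v|^2/2}.
\]
This is the asserted stable convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
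Write $N=\bar N_n$, $k_n=\lfloor N^{1/4}\rfloor$ and $D=d_n+k_n$. Index the history $(z_{-k})$ by $k\in\mathbb{Z}$. In $\ell_2(\mathbb{Z})$, let $P$ be the projection on the span of $\psi_1,\ldots,\psi_D$ and the coordinate vectors with $-\tau\leq k\leq-1$. In this orthonormal basis the history has coordinates
\[
V=(z_1,\ldots,z_\tau,\chi_1,\ldots,\chi_D).
\]
For a continuous even function $g$, let $L(g)$ be the operator on $\ell_2(\mathbb{Z})$ that multiplies Fourier transforms by $g$. Let $T(g)$ be the compression $PL(g)P$, acting on the range of $P$. Then $V\sim N(\phi a,T(f))$, where $a$ is the sum of $a_D$ and the $\tau$ coordinate vectors. By Lemma \ref{L1}(ii),
\begin{equation}
\|a\|^2=N_n(0)+O(k_n),\qquad\tr T(g)=\frac1{2\pi}\int gN_n\,d\lambda+O(k_n\|g\|_\infty).\label{trace}
\end{equation}

\emph{Step 1: almost invariance.} If $g\in\ell_2$ is a unit vector orthogonal to $\psi_1,\ldots,\psi_D$, then (\ref{inter}) gives $|\langle\psi_j,Sg\rangle|\leq r\sigma_{D+1}/\sigma_j\leq r^{D+2-j}$ for $j\leq D$. Hence $\Pi_DS(I-\Pi_D)$ has bounded Hilbert--Schmidt norm. Since $SS^*$ is the identity minus a projection of rank one, $\|\Pi_DS\|_{HS}^2\geq D-1$. It follows that $\|\Pi_DS\Pi_D\|_{HS}^2\geq D-c$.

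For the bilateral shift $\bar S$ we obtain $\|P\bar SP\|_{HS}^2\geq\tau+D-c$. As $\bar S$ is unitary and $P$ has rank $\tau+D$, both off-diagonal blocks of $\bar S$ have bounded Hilbert--Schmidt norm. Thus $\|P\bar S-\bar SP\|_{HS}\leq c$. Also $\|(I-\bar S)a\|\leq c$ by Lemma \ref{L3}.

If $g$ has Fourier coefficients $g_k$, these two bounds imply
\begin{equation}
\|PL(g)-L(g)P\|_{HS}+\|T(g)a-g(0)a\|\leq c\sum_k|k||g_k|.\label{comm}
\end{equation}
The left side is also at most $c\sqrt N\|g\|_\infty$. Approximating by trigonometric polynomials shows that it is $o(\sqrt N)$, uniformly over compact sets of continuous functions. Consequently
\begin{equation}
\begin{aligned}
\|T(g)T(\tilde g)-T(g\tilde g)\|_{HS}&=o(\sqrt N),\\
\|T(f)^{-1}-T(1/f)\|_{HS}&=o(\sqrt N),\\
\|T(f)^{-1}a-a/f(0)\|&=o(\sqrt N).
\end{aligned}\label{alg}
\end{equation}
Here we used that $T(f)^{-1}$ is bounded in operator norm by $1/\min f$.

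\emph{Step 2: the likelihood of $V$.} Put $W=V-\phi a$, and let $Z=T(f)^{-1/2}W$, which is standard Gaussian. Under the local alternative, $Z\sim N(\delta,I+A)$ with $\|\delta\|=O(1)$, $\|A\|=O(N^{-1/2})$ and $\|A\|_{HS}=O(1)$. Expanding the Gaussian density, the likelihood ratio $\mathcal{L}_n$ of $V$ satisfies
\[
\log\mathcal{L}_n=\delta'Z+\tfrac12(Z'AZ-\tr A)-\tfrac12\|\delta\|^2-\tfrac14\tr A^2+o_p(1).
\]
By (\ref{trace}) and (\ref{alg}), $\|\delta\|^2+\frac12\tr A^2=h_n'J_nh_n/N+o(1)$. By (\ref{alg}), the first two terms equal $h_n'\Delta_n+o_p(1)$, where $\Delta_n$ has components
\begin{equation}
\frac{\langle a,W\rangle}{\sqrt Nf(0)},\qquad\frac{\langle W,T(\dot f_l/f^2)W\rangle-E\langle W,T(\dot f_l/f^2)W\rangle}{2\sqrt N},\quad l=1,\ldots,p.\label{score}
\end{equation}
In coordinates that diagonalize $A$, the first two terms are $\sum_j\{\delta_jZ_j+\frac12A_{jj}(Z_j^2-1)\}$ with $\max_j|A_{jj}|\rightarrow0$. The logarithm of the characteristic function of this sum at $v$ is $-\frac12v^2(\|\delta\|^2+\frac12\tr A^2)+o(1)$. This gives the Gaussian limit of $\Delta_n$.

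\emph{Step 3: passing to the data.} Form $\hat W$ from $W$ by replacing $\chi_j$ with $\hat\chi_j$ for $j\leq d_n$ and setting the last $k_n$ coordinates to zero. At the given $\vartheta$ this is a function of the data. By Lemma \ref{L2}(i), the error $e=\hat W-W$ satisfies $\sum_j\|e_j\|_2\leq ck_n$ and $E\|e\|^2\leq ck_n$. For any matrix $Q$ with bounded operator norm, each coordinate of $QW$ is bounded in $L_2$. Hence
\begin{equation}
E|\langle a,e\rangle|+E|\langle\hat W,Q\hat W\rangle-\langle W,QW\rangle|\leq ck_n=o(\sqrt N)\label{replace}
\end{equation}
for symmetric $Q$. Replacing $W$ by $\hat W$ therefore changes (\ref{score}) by $o_p(1)$. So there is a tight sequence of statistics $\hat{\mathcal{L}}_n$ with $\log\hat{\mathcal{L}}_n-\log\mathcal{L}_n\rightarrow_p0$. By Lemma \ref{L2}(ii) the same is true in the $D$-truncated model.

In that model the data are generated from $V$ by a kernel that does not depend on $\vartheta$. Their likelihood ratio is thus $E[\mathcal{L}_n|\text{data}]$. The sequence $\mathcal{L}_n$ is uniformly integrable, because its subsequential limits are lognormal with mean one. For each $M$ we have $E|\min(\mathcal{L}_n,M)-\min(\hat{\mathcal{L}}_n,M)|\rightarrow0$. Letting $M\rightarrow\infty$ gives $E[\mathcal{L}_n|\text{data}]-\hat{\mathcal{L}}_n\rightarrow_p0$. Lemma \ref{L2}(ii) holds uniformly near $\vartheta$, so the likelihood ratios of the true and truncated models differ by $o_p(1)$. This proves i).

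\emph{Step 4: the estimators.} Theorem \ref{T1}(i) and Lemma \ref{L3} give $N_n(0)(\hat\phi-\phi)=\langle a,W\rangle+o_p(\sqrt N)$. This is a multiple of the first score in (\ref{score}), and $J_n$ is block diagonal. Hence $\hat\phi$ has the stated limit and is efficient.

Next let $g_n=Ng/N_n$. By Lemma \ref{L1}(ii), $g_n$ has two bounded derivatives, so the right side of (\ref{comm}) is bounded for $g_n$. By Parseval's identity, $\frac N{2\pi}\int g\hat f$ is the quadratic form of $T(g_n)$ at $\hat W-(\hat\phi-\phi)a^\circ$, where $a^\circ$ is $a$ with its last $k_n$ coordinates set to zero. We have $\hat\phi-\phi=O_p(N^{-1/2})$ and $\langle T(g_n)a^\circ,\hat W\rangle=O_p(\sqrt N)$. Together with (\ref{replace}) this gives
\[
\frac N{2\pi}\int g\hat f\,d\lambda=\langle W,T(g_n)W\rangle+o_p(\sqrt N).
\]
The mean of the quadratic form is $\tr T(g_n)T(f)$. It differs from $\tr T(g_nf)$ by at most the product of the two commutator norms in (\ref{comm}), which is $o(\sqrt N)$. By (\ref{trace}) the mean is therefore $\frac N{2\pi}\int gf+o(\sqrt N)$.

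Every subsequence has a further subsequence on which $N_n/N$ converges uniformly, and then $g_n\rightarrow g_\infty$ uniformly. Along it, the centered form divided by $\sqrt N$ is, up to $o_p(1)$, twice the score (\ref{score}) of the submodel with $\dot f=g_\infty f^2$. It is thus asymptotically normal with variance $\lim\frac N\pi\int g^2f^2/N_n$. Its limiting covariance with the score in any direction $\dot f$ is $\frac1{2\pi}\int g\dot f$, the derivative of the functional being estimated. The estimator is therefore regular and asymptotically linear in a score, which implies efficiency.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Fix $\zeta=e^{i\lambda}$. For $g\in\ell_2$ let $F(\omega)=1-(1-\bar\zeta\omega)g(\omega)$, so that
\begin{equation}
C(e_\lambda-g)=\Lambda^tF(\Lambda)(I-\bar\zeta\Lambda)^{-1}b.\label{CF}
\end{equation}

\emph{Upper bound.} Let $U$ be admissible and $r<r'<1$. The balayage of $U$ on the disc $|\omega|<r'$ is at most $U$, equals $U$ on that disc, and is the Green potential
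\[
G^\Gamma(\omega)=\int\log\Big|\frac{1-\bar\alpha\omega}{\omega-\alpha}\Big|\,\Gamma(d\alpha)
\]
of a finite measure $\Gamma$ on $|\alpha|\leq r'$ (Armitage and Gardiner, 2001, Section 5.3). With $\mathsf{P}(\alpha)=(1-|\alpha|^2)/|\zeta-\alpha|^2$, it follows that
\[
\int\mathsf{P}\,d\Gamma=\lim_{x\uparrow1}\frac{G^\Gamma(x\zeta)}{1-x}\leq\liminf_{x\uparrow1}\frac{U(x\zeta)}{1-x}.
\]
Add a mass $\epsilon$ at the origin, so that $G^\Gamma-\kappa\log|\omega|>\frac12$ on $\mathcal{E}$. Approximate the resulting measure weakly by measures $l^{-1}\sum_j\delta_{\alpha_j}$ with $|\alpha_j|\leq r'$ and $l\rightarrow\infty$. The Green kernel is lower semicontinuous and $\mathcal{E}$ is compact, so the strict inequality persists for large $l$. Fix such an $l$ for which $l^{-1}\sum_j\mathsf{P}(\alpha_j)$ exceeds the original integral by at most $2\epsilon$. The Blaschke product $\mathsf{B}$ with zeros $\alpha_j$ then satisfies $|\omega|^\kappa|\mathsf{B}(\omega)|^{1/l}<e^{-1/2}$ on $\mathcal{E}$, and hence on a neighborhood of $\mathcal{E}$.

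Let $F=\omega^h\mathsf{B}^{\lceil\log n/l\rceil}$ with $h=\lceil|t-\kappa\log n|\rceil=o(\log n)$, multiplied by a unimodular constant so that $F(\zeta)=1$. Then $|\omega^tF|\leq n^{-1/2}$ on that neighborhood. Cauchy's integral formula over a fixed contour shows that (\ref{CF}) has norm $O(n^{-1/2})$. For a finite Blaschke product, the corresponding $g=(1-F)/(1-\bar\zeta\omega)$ satisfies
\[
\|g\|^2=|F'(\zeta)|=h+\lceil\log n/l\rceil\sum_j\mathsf{P}(\alpha_j).
\]
Insert this $g$ in (\ref{var}), let $\epsilon\rightarrow0$, and take the infimum over $U$.

\emph{Lower bound.} By (\ref{var}) there is a polynomial $g$ with
\[
\|g\|^2+n\|C(e_\lambda-g)\|^2\leq m_n(\lambda)+c=O(\log n).
\]
The power series $\omega^tF/(1-\bar\zeta\omega)$ has coefficients bounded by $1+\|g\|$. Truncate it at degree $\lceil\log n/\log(1/r)\rceil$. This changes both its maximum on $\mathcal{E}$ and the norm of (\ref{CF}) by $O(\sqrt{\log n}/n)$. Condition \ref{C5} applied to the truncated series gives
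\[
\max_{\mathcal{E}}|\omega^tF|\leq n^{-1/2+o(1)}.
\]
Let $H$ be the harmonic function with boundary values $(|F|^2-1)/2$, and let $U=H-\log|F|$. Then $U$ is superharmonic. It is nonnegative because $\log x\leq(x^2-1)/2$. Since $H\geq-\frac12$, we have $U\geq(\frac12-o(1))\log n+t\log|\omega|$ on $\mathcal{E}$. As $|\omega|\leq r$ on $\mathcal{E}$, the function $U/\log n+\epsilon_n\log(1/|\omega|)$ is admissible for some positive $\epsilon_n\rightarrow0$.

It remains to compute the radial derivative of $U$. On the unit circle,
\[
\tfrac12(|F|^2-1)=-\re[(1-\bar\zeta\omega)g]+\tfrac12|\zeta-\omega|^2|g|^2 .
\]
The first term on the right is harmonic. Applying Poisson's formula to the second,
\[
H(x\zeta)=-(1-x)\re g(x\zeta)+\frac{1-x^2}{4\pi}\int_{-\pi}^\pi\frac{|\zeta-e^{iv}|^2}{|x\zeta-e^{iv}|^2}|g(e^{iv})|^2dv .
\]
The ratio in the integrand is at most $1/x$ and tends to one almost everywhere. Also $\log|F(x\zeta)|=-(1-x)\re g(\zeta)+o(1-x)$. Hence $U(x\zeta)/(1-x)\rightarrow\|g\|^2$, and (\ref{w}) gives
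\[
w_\kappa(\lambda)\leq\|g\|^2/\log n+\epsilon_n\leq m_n(\lambda)/\log n+o(1).
\]
This proves pointwise convergence. It is uniform because the functions $m_n/\log n$ have uniformly bounded derivatives by Lemma \ref{L1}.

\emph{Intervals.} Let $\kappa=0$. By the minimum principle, the least admissible function is harmonic off $\mathcal{E}$, equals $\frac12$ on $\mathcal{E}$ and vanishes on the circle. The map $v=(1-\omega)/(1+\omega)$ takes $\mathbb{D}$ to the right half plane and $\mathcal{E}$ to $[v_1,v_2]$, where $v_1=(1-\rho_U)/(1+\rho_U)$, $v_2=(1-\rho_L)/(1+\rho_L)$ and $v_1/v_2=k$. In this variable the function is
\[
\frac{v_2}{2\mathsf{K}(k)}\re\int_0^v\frac{dx}{\sqrt{(v_1^2-x^2)(v_2^2-x^2)}} .
\]
Indeed, the period around the slit is imaginary, and the real part of the integral is zero on the imaginary axis and $\mathsf{K}(k)/v_2$ on the slit. At $\omega=\zeta$ we have $v=-iy$ with $y=\tan(\lambda/2)$, and $|dv/d\omega|=(1+y^2)/2$. Therefore
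\[
w_0(\lambda)=\frac{v_2(1+y^2)}{4\mathsf{K}(k)\sqrt{(v_1^2+y^2)(v_2^2+y^2)}} .
\]
Substituting $(v_1^2+y^2)/(1+y^2)=|1-\rho_U\zeta|^2/(1+\rho_U)^2$ and its analogue for $v_2$ gives (\ref{explicit}).
\end{proof}

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Ablay, M., M. Xu and E. Wang (2026): When does $N$ buy precision? Heterogeneous responses to aggregate shocks in micro panels. arXiv:2611.00677.

Andrews, D.W.K. (2005): Cross-section regression with common shocks. \emph{Econometrica} 73.

Armitage, D.H. and S.J. Gardiner (2001): \emph{Classical Potential Theory}. Springer.

Arveson, W. (1994): $C^*$-algebras and numerical linear algebra. \emph{Journal of Functional Analysis} 122.

Ballarin, G., L. Grigoryeva and J.-P. Ortega (2024): Memory of recurrent networks: Do we compute it right? \emph{Journal of Machine Learning Research} 25.

Beckermann, B. and A. Townsend (2017): On the singular values of matrices with displacement structure. \emph{SIAM Journal on Matrix Analysis and Applications} 38.

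Davies, R.B. (1973): Asymptotic inference in stationary Gaussian time-series. \emph{Advances in Applied Probability} 5.

Dedecker, J. and F. Merlev\`ede (2002): Necessary and sufficient conditions for the conditional central limit theorem. \emph{Annals of Probability} 30.

Eagleson, G.K. (1976): Some simple conditions for limit theorems to be mixing. \emph{Theory of Probability and Its Applications} 21.

Fisher, S.D. and C.A. Micchelli (1980): The $n$-width of sets of analytic functions. \emph{Duke Mathematical Journal} 47.

Ganguli, S., D. Huh and H. Sompolinsky (2008): Memory traces in dynamical systems. \emph{Proceedings of the National Academy of Sciences} 105.

Granger, C.W.J. (1980): Long memory relationships and the aggregation of dynamic models. \emph{Journal of Econometrics} 14.

Hahn, J., G. Kuersteiner and M. Mazzocco (2016): Central limit theory for combined cross-section and time series. arXiv:1610.01697.

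Hahn, J., G. Kuersteiner and M. Mazzocco (2020): Estimation with aggregate shocks. \emph{Review of Economic Studies} 87.

Hahn, J., G. Kuersteiner and M. Mazzocco (2022): Joint time series and cross-section limit theory under mixingale assumptions. \emph{Econometric Theory} 38. Preprint, March 2019.

Hermans, M. and B. Schrauwen (2010): Memory in linear recurrent neural networks in continuous time. \emph{Neural Networks} 23.

Ibragimov, R. and U.K. M\"uller (2010): $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business and Economic Statistics} 28.

Jaeger, H. (2002): Short term memory in echo state networks. GMD Report 152.

Liu, L. and M. Plagborg-M{\o}ller (2023): Full-information estimation of heterogeneous agent models using macro and micro data. \emph{Quantitative Economics} 14.

Mavroeidis, S., Y. Sasaki and I. Welch (2015): Estimation of heterogeneous autoregressive parameters with short panel data. \emph{Journal of Econometrics} 188.

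Pesaran, M.H. and A. Chudik (2014): Aggregation in large dynamic panels. \emph{Journal of Econometrics} 178.

Pesaran, M.H. and L. Yang (2024): Heterogeneous autoregressions in short $T$ panel data models. arXiv:2306.05299.

Reiter, M. (2009): Solving heterogeneous-agent models by projection and perturbation. \emph{Journal of Economic Dynamics and Control} 33.

Richter, S. and C. Sundberg (1991): A formula for the local Dirichlet integral. \emph{Michigan Mathematical Journal} 38.

Rosenzweig, M.R. and C. Udry (2020): External validity in a stochastic world: Evidence from low-income countries. \emph{Review of Economic Studies} 87.

van der Vaart, A.W. (1998): \emph{Asymptotic Statistics}. Cambridge University Press.

Widom, H. (1966): Hankel matrices. \emph{Transactions of the American Mathematical Society} 121.

\end{document}
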